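\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\MP}{\mathrm{MPNN}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\relu}{\operatorname{re}}
\newcommand{\FS}{\mathbb{F}(S)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\title{Message Passing Is the Limit of Formal Verification\\ of Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message Passing Neural Networks (MPNN) that classify graphs of bounded degree with finitely many labels can be verified formally, for all graph sizes at once. Their expressiveness is limited by the Weisfeiler-Leman (WL) test, and many Graph Neural Network (GNN) models have been designed to exceed it. We prove that the WL test is also the limit of verification. Take any computable local rule for node embeddings, and let an MPNN apply it to subgraphs selected by node labels. Output reachability and adversarial robustness of the resulting classifiers are decidable if and only if the rule is bounded by the WL test. Among local models closed under this operation, MPNN are therefore the most expressive ones that can be verified. Separating one further pair of nodes makes verification impossible, even with mean readout and the promise that the output is either always $0$ or sometimes $1$. For rules that are not local, we show that verification requires a tree-model property. For cycle counts, random-walk encodings and several other common encodings, impossibility holds without any selection of subgraphs.
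\end{abstract}

\section{Introduction}

Two demands shape the theory of Graph Neural Networks (GNN). The first is expressiveness. Message Passing Neural Networks (MPNN) cannot separate nodes that the Weisfeiler-Leman (WL) test fails to separate \cite{morris,xu}. This observation has led to many stronger models, based on tuples of nodes \cite{morris}, substructure counts \cite{barcelo,bouritsas}, random-walk encodings \cite{dwivedi} or node dropouts \cite{papp}. The second demand is safety. One would like to prove that a trained network misbehaves on no valid input, however large that input is.

S\"alzer and Lange \cite{sl} showed that the second demand cannot always be met. Output reachability properties (ORP) and adversarial robustness properties (ARP) of graph-classifier MPNN are undecidable over graphs of unbounded size. For node classifiers over graphs of bounded degree they obtained decidability from a tree-model property. They asked how the possibility of verification depends on the GNN model, and named spectral models and DropGNN as cases to investigate.

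Their undecidability proof stores unbounded integers in node labels. With finitely many labels and bounded degree, as in molecular graphs, graph-classifier MPNN can be verified for all sizes at once \cite{kt,blpt}. In this setting the question about models becomes the following: \emph{how much expressiveness can be added to MPNN before verification becomes impossible?}

We show that the answer is none. Consider an arbitrary local rule for computing node embeddings, and suppose that it separates a single pair of nodes which the WL test does not. We prove that MPNN equipped with this rule cannot be verified, not even up to a constant error. The rule is a black box: it need not count anything, and it may be constant on all but one graph. Our one structural assumption is that a network can apply the rule to a subgraph selected by node labels. This assumption cannot be dropped in general, but we remove it for several encodings in common use. The argument extends to rules that are not local. There it shows that a tree-model property, which serves as a tool for verification in \cite{sl}, is necessary for it.

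Sect.~\ref{sec:prelim} fixes notation and Sect.~\ref{sec:overview} states the results. The impossibility results are proved in Sect.~\ref{sec:impossible}, with one construction deferred to App.~\ref{app:base}. Sect.~\ref{sec:possible} completes the classification and Sect.~\ref{sec:summary} discusses its scope.

\subsection{Related Work}

Decidability of verification has mostly been studied for variants of message passing. Benedikt et al.\ \cite{blmt} and Nunn et al.\ \cite{nunn} translate MPNN into logics with Presburger constraints. Benedikt, Lu, Perry and Tan \cite{blpt} obtain decidability for truncated ReLU networks whose local and global aggregations occur in separate layers. The possibility half of our classification follows readily from such results. Our contribution is the converse.

Beyond the WL test, undecidability is known for particular models, namely deep homomorphism networks \cite{dhn} and networks with node identifiers \cite{ids}. These proofs use the operations of the model to describe a grid, and they concern exact verification. Bowen, Chapman, Lubotzky and Vidick \cite{al1,al2} refuted the Aldous--Lyons conjecture by showing that optimal local statistics of finite permutation actions cannot be approximated. Lyons, Terlov and Vidny\'anszky \cite{ltv} carried this over to graphs. These results rule out approximate verification of a model that can evaluate \emph{every} local statistic. We use the theorem of \cite{al1,al2} as a black box for our statements on approximation. Our statements on exact verification do not depend on it.

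The form of our result is borrowed from Lindstr\"om's theorems \cite{lindstrom}, and our selection of subgraphs is the relativisation assumed there. Van Benthem, ten Cate and V\"a\"an\"anen \cite{bcv} characterise graded modal logic in this style, with invariance under unravelling as a hypothesis. Here that invariance is derived from decidability. Vardi \cite{vardi} identified the tree-model property as the reason why modal logics are decidable, and Theorem~\ref{th:tree} is a converse for formalisms that can count neighbours. Counting matters, since the unary negation fragment can assert the existence of cycles and is decidable \cite{unfo}. The use of covering graphs to study local computation goes back to Angluin \cite{angluin}, and their description by permutations to Gross and Tucker \cite{gt}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs, balls and unravellings.}
Graphs are finite, non-empty, simple and undirected. Their nodes carry labels from a finite alphabet. We write $\deg G$ for the maximum degree. For a pointed graph $(G,v)$, the ball $\Ball_r(G,v)$ is the pointed subgraph induced by the nodes at distance at most $r$ from $v$. The \emph{unravelling} $U_r(G,v)$ is the rooted tree of non-backtracking walks of length at most $r$ from $v$, each labelled like its last node. If $\Ball_r(G,v)$ is a tree, then it is isomorphic to $U_r(G,v)$. The (one-dimensional) WL test fails to separate $(G,v)$ and $(H,y)$ exactly if $U_r(G,v)\cong U_r(H,y)$ for all $r$ \cite{angluin,kv}.

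\paragraph{Neural networks and MPNN.}
A neural network (NN) has rational weights, hidden activation $\relu(x)=\max(0,x)$ and an affine output layer. A layer of an MPNN updates the vector of each node by applying an NN to that vector and to the sum of the vectors of its neighbours. A graph classifier finally applies an NN to the sum, or to the mean, of all node vectors. We speak of \emph{sum readout} and \emph{mean readout}.

We use the following standard fact \cite{morris,xu,kv}. On graphs of degree at most $d$, every rational-valued function of $U_r(G,v)$ is computed by an MPNN, which can be constructed from a table of the function. Indeed, each round of the WL test then has finitely many possible inputs, and an NN can interpolate any finite table. All norms are maximum norms.

\paragraph{Encoders.}
An \emph{encoder} over an alphabet $\Sigma$ assigns a vector $f(G,v)\in\mathbb{R}^m$ to each $\Sigma$-labelled pointed graph. The vector may depend only on the isomorphism type of the connected component of $v$, pointed at $v$. We call $f$
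\begin{itemize}
\item \emph{local} if, for some $r$, it depends only on $\Ball_r(G,v)$;
\item \emph{continuous} if for all $d$ and $\varepsilon>0$ there is $r(d,\varepsilon)$ such that $\|f(G,v)-f(H,y)\|\le\varepsilon$ whenever both graphs have degree at most $d$ and their balls of radius $r(d,\varepsilon)$ are isomorphic;
\item \emph{WL-bounded} if it agrees on any two pointed graphs that the WL test fails to separate.
\end{itemize}
An \emph{effective local} encoder has rational values that can be computed exactly. For an \emph{effective continuous} encoder, $r(d,\varepsilon)$ is computable and the values can be computed to any precision.

\begin{definition}
An encoder $f$ has the \emph{tree-model property} if for every $(G,v)$ there is a $d$ with the following property. For all $r$ and $\varepsilon>0$, some $(H,y)$ of degree at most $d$ satisfies
\[
\Ball_r(H,y)\cong U_r(G,v)\qquad\text{and}\qquad \|f(H,y)-f(G,v)\|<\varepsilon .
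\]
\end{definition}

\paragraph{Extending MPNN by an encoder.}
A \emph{mask} is a partial map $\mu$ from an input alphabet $\Lambda$ to $\Sigma$. The graph $\mu G$ arises from a $\Lambda$-labelled graph $G$ by deleting the nodes on whose label $\mu$ is undefined and relabelling the others by $\mu$. A network in $\MP[f]$ consists of an alphabet $\Lambda$, masks $\mu_1,\dots,\mu_p$ and a graph-classifier MPNN. The initial vector of a node $v$ consists of the one-hot code of its label and the \emph{masked values}
\[
f(\mu_1G,v),\ \dots,\ f(\mu_pG,v),
\]
where a deleted node gets the zero vector. If $f$ ignores labels and the only mask is total, we say that the network \emph{uses no masks}. This is the usual way of adding a structural encoding.

\paragraph{Formal verification.}
Following \cite{sl}, an ORP consists of a network $N$, an input specification and an output specification. Here the input specification is a degree bound $d$, and the output specification $\psi$ is a Boolean combination of rational linear inequalities. The ORP holds if $N(G)\models\psi$ for some $G$ of degree at most $d$. The corresponding ARP holds if $N(G)\models\psi$ for all such $G$. Negating $\psi$ and the answer turns one problem into the other. A class of networks is \emph{formally verifiable} if an algorithm decides its ORP. It is \emph{verifiable up to tolerance} if an algorithm computes $\sup_{\deg G\le d}N(G)$ within $\varepsilon$, given $d$, a rational $\varepsilon>0$ and a network $N$ with mean readout and one output.

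\section{Overview of Results}
\label{sec:overview}

We first relate the tree-model property to the WL test.

\begin{lemma}
\label{lem:wl}
A continuous encoder $f$ has the tree-model property if and only if it is WL-bounded. In that case $\|f(G,v)-f(U_r(G,v))\|\le\varepsilon$ for $\deg G\le d$ and $r=r(d,\varepsilon)$. If $f$ is WL-bounded and local with radius $r$, then $f(G,v)=f(U_r(G,v))$.
\end{lemma}
\begin{proof}
Free groups are residually finite, so every connected graph has finite covering graphs of arbitrarily large girth. Coverings preserve unravellings. Hence there is $(H,y)$ of degree at most $\deg G$ which the WL test does not separate from $(G,v)$ and which satisfies $\Ball_r(H,y)\cong U_r(G,v)$. If $f$ is WL-bounded, then $f(H,y)=f(G,v)$. This gives the tree-model property, and comparing $(H,y)$ with the tree $U_r(G,v)$ gives the last two claims. Conversely, the tree-model property and continuity imply $f(G,v)=\lim_r f(U_r(G,v))$, so $f$ is WL-bounded.
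\end{proof}

Our main theorem makes no assumption of locality, continuity or computability.

\begin{theorem}[Section~\ref{sec:impossible}]
\label{th:tree}
Let $f$ be an encoder without the tree-model property. There is a $d$ such that no algorithm, given $N\in\MP[f]$ with output in $[0,1]$, distinguishes the following two cases:
\begin{enumerate}
\item[(i)] $N(G)=0$ for all graphs $G$ of degree at most $d$;
\item[(ii)] $N(G)=1$ for some graph $G$ of degree at most $d$.
\end{enumerate}
This holds for sum readout and for mean readout. It holds with a number of masks bounded by an absolute constant, and for networks in which the masked values are never sent along an edge.
\end{theorem}

For local and for continuous encoders this yields a complete classification.

\begin{theorem}[Section~\ref{sec:possible}]
\label{th:dichotomy}
For an effective local encoder $f$ the following are equivalent.
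\begin{enumerate}
\item[(a)] $f$ is WL-bounded.
\item[(b)] For every $d$, some MPNN computes $f$ on all graphs of degree at most $d$.
\item[(c)] $\MP[f]$ is formally verifiable.
\item[(d)] $\MP[f]$ is verifiable up to tolerance.
\end{enumerate}
For an effective continuous encoder, (a) and (d) are equivalent.
\end{theorem}

This can be read as a maximality statement. Let a \emph{local model} be a class of effective local encoders, given by finite descriptions. Its graph classifiers apply a sum readout to one of these encoders. Call the model \emph{closed} if the following holds for each of its encoders $f$: from $d$ and $N\in\MP[f]$ one can compute an encoder of the model that yields the final node vectors of $N$ on graphs of degree at most $d$. MPNN form a closed local model.

\begin{corollary}
MPNN are the most expressive closed local model that is formally verifiable. That is, every encoder of such a model is computed exactly by an MPNN on each class of graphs of bounded degree.
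\end{corollary}

Masks cannot be omitted from these statements, as we show in Sect.~\ref{sec:summary}. For the following encodings, however, they are not needed.

\begin{theorem}[Section~\ref{sec:nomasks}]
\label{th:nomasks}
The conclusion of Theorem~\ref{th:tree} holds for networks that use no masks if $f(G,v)$ is any one of the following:
\begin{enumerate}
\item the number of homomorphisms from a fixed connected rooted graph with a cycle to $(G,v)$;
\item the number of $k$-cycles through $v$, for a fixed $k\ge3$;
\item the number of nodes within distance $k$ of $v$, for a fixed $k\ge2$;
\item $\sum_j a_jp_j(G,v)$, where $p_j(G,v)$ is the probability that the simple random walk from $v$ is at $v$ after $j$ steps, the $a_j\ge0$ are summable, and $a_k>0$ for some $k\ge3$.
\end{enumerate}
\end{theorem}

The last item includes a single return probability and the diagonals of the heat kernel and of personalised PageRank. Table~\ref{tab} summarises the classification.

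\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
encoder $f$ & formal verification & verification up to tolerance\\
\hline
effective local, WL-bounded & possible & possible\\
effective continuous, WL-bounded & not settled here & possible\\
local or continuous, not WL-bounded & impossible & impossible\\
arbitrary, no tree-model property & impossible & impossible\\
\hline
\end{tabular}
\caption{Verification of $\MP[f]$ over graphs of bounded degree and unbounded size.}
\label{tab}
\end{table}

\section{The Impossibility of Formally Verifying GNN Without the Tree-Model Property}
\label{sec:impossible}

An MPNN can check that its input covers a given base graph. Such a cover is described by a tuple of permutations. What an MPNN cannot check is whether a cycle of the base graph closes up in the cover, that is, whether a word in the permutations fixes a point. We show that every encoder without the tree-model property can check this for one particular cycle in one particular graph. We then assemble base graphs from copies of that graph, in such a way that this one check suffices to evaluate arbitrary words.

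\subsection{From Permutation Tests to Base Graphs}

Let $\FS$ be the free group over a finite set $S$. A \emph{test} is a triple $T=(S,W,\cA)$, where $W\subseteq\FS\setminus\{1\}$ is finite and $\cA\subseteq2^W$. An \emph{action} is a finite set $\Omega$ on which $\FS$ acts from the right. A point $x\in\Omega$ is \emph{accepted} if $\{w\in W\mid x\cdot w=x\}\in\cA$, and \emph{rejected} otherwise.

\begin{fact}[Slobodskoi \cite{slobodskoi}]
\label{fact:exact}
It is undecidable whether a given test has a non-empty action without rejected points.
\end{fact}

Slobodskoi proved that the universal theory of finite groups is undecidable. Equivalently, one cannot decide whether a system of equations $w=1$ and inequations $w\ne1$ has a solution in some finite group. We may assume that its words are distinct and non-trivial. Let $W$ consist of these words, and let the only member of $\cA$ be the set of words in the equations. A solution in a finite group gives an action without rejected points, by right multiplication. Conversely, such an action gives a solution in the symmetric group on $\Omega$.

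\begin{fact}[Bowen, Chapman, Lubotzky and Vidick {\cite[Sect.~7]{al1}}, with \cite{al2}]
\label{fact:gap}
From a Turing machine one can compute a test and a rational $\lambda>0$ with the following properties. If the machine halts, there are non-empty actions with an arbitrarily small fraction of rejected points. Otherwise every action $\Omega$ has at least $\lambda|\Omega|$ rejected points.
\end{fact}

In \cite{al1} this is stated for subgroup tests, which are probability distributions over finitely many tests with the same $S$. The supremum of the acceptance probability over all finite actions is $1$ in the first case and at most $1-\lambda$ in the second. Fact~\ref{fact:gap} follows by accepting a point if it passes all tests of positive probability.

A \emph{pattern} $P=(F,z,C,\ell)$ consists of a connected graph $F$, a root $z$, an induced cycle $C$, and a closed walk $\ell=pCp^{-1}$. This walk follows a path $p$ from $z$ to $C$, runs once around $C$ and returns along $p$. Let $\delta$ be the largest degree in $F$ of a node of $C$. We put
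\[
d(P)=\max(\deg F,\ c\,\delta),
\]
where $c$ is an absolute constant fixed in App.~\ref{app:base}.

A \emph{base graph} over $P$ is a connected unlabelled graph $B$ of degree at most $d(P)$, together with induced copies $F_1,\dots,F_n$ of $F$. The copies are coloured with $c$ colours so that two copies of the same colour are disjoint and are not joined by an edge. If $F=C$, we also require that $B$ has girth $|C|$. We write $z_i$ and $\ell_i$ for the copies of $z$ and $\ell$ in $F_i$. Recall that $\pi_1(B,o)$ is the group of closed walks at $o$, up to insertion and removal of backtracks.

\begin{lemma}
\label{lem:base}
Given a pattern $P$, a radius $R$ and a test $(S,W,\cA)$, one can compute
\begin{itemize}
\item a base graph $B$ over $P$, a node $o$, and closed walks $\gamma_s$ at $o$ for $s\in S$,
\item a homomorphism $\rho\colon\pi_1(B,o)\to\FS$ with $\rho(\gamma_s)=s$, and
\item for each $w\in W$ a finite set $\cU_w$ of pairs $(u,i)$, where $u$ is a walk from $o$ to $z_i$,
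\end{itemize}
with the following properties. Here $\gamma_w$ is the walk obtained by substituting the $\gamma_s$ into $w$.
\begin{enumerate}
\item[(B1)] $\gamma_w$ lies in the subgroup generated by the walks $u\ell_iu^{-1}$ with $(u,i)\in\cU_w$.
\item[(B2)] If $(u,i)\in\cU_w$ and $\omega$ is a closed walk at $z_i$ inside $\Ball_R(B,z_i)$, then $\rho(u\omega u^{-1})$ is a power of $w$.
\end{enumerate}
\end{lemma}

The proof is given in App.~\ref{app:base}. The set $\cU_w$ serves as a certificate that $w$ fixes a point. Property (B1) will make this certificate sound and (B2) will make it complete.

\subsection{From Encoders to Cycle Tests}

Let $B$ be a base graph, and let each node $v$ of a graph $G$ be labelled with a \emph{position} $\pos(v)\in V(B)$. We call $v$ \emph{regular} if $\pos$ maps the neighbours of $v$ bijectively onto the neighbours of $\pos(v)$. A walk $u$ in $B$ from $\pos(v)$ has a unique \emph{lift} to a walk in $G$ from $v$, as long as the lift meets only regular nodes. We write $v\cdot u$ for its end. Removing a backtrack from such a walk does not change this end.

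\begin{definition}
A \emph{cycle test} for $f$ consists of a pattern $P$, numbers $R\ge|\ell|$ and $d\ge d(P)$, and an algorithm. Given a base graph $B$ over $P$, the algorithm produces at most $c$ masks on $V(B)$ and NN $t_1,\dots,t_n$ with values in $[0,1]$. Let $t_i(v)$ be the output of $t_i$ on the masked values at $v$. For every $G$ of degree at most $d$ and every $v$ with $\pos(v)=z_i$ we require:
\begin{enumerate}
\item[(T1)] If all nodes of $G$ are regular and $\pos$ maps $\Ball_R(G,v)$ isomorphically onto $\Ball_R(B,z_i)$, then $t_i(v)=0$.
\item[(T2)] If all nodes of $\Ball_R(G,v)$ are regular and $t_i(v)<1$, then $v\cdot\ell_i=v$.
\end{enumerate}
\end{definition}

A failure of the tree-model property only tells us that a certain value of $f$ forces \emph{some} short cycle. Different graphs with that value may have different cycles. The next lemma removes this ambiguity by passing to a graph that is unravelled as far as the value allows.

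\begin{lemma}
\label{lem:cycle}
Every encoder without the tree-model property has a cycle test.
\end{lemma}
\begin{proof}
Let the property fail at $(G_0,v_0)$, and put $d=c\cdot\deg G_0$. There are $r$ and $\varepsilon>0$ such that no $(H,y)$ of degree at most $d$ has both $\Ball_r(H,y)\cong U_r(G_0,v_0)$ and $\|f(H,y)-f(G_0,v_0)\|<\varepsilon$. Let $\cH$ be the set of connected pointed graphs $(H,y)$ with
\[
\deg H\le d,\qquad U_{r+1}(H,y)\cong U_{r+1}(G_0,v_0),\qquad \|f(H,y)-f(G_0,v_0)\|<\varepsilon .
\]
It contains the component of $v_0$. Choose $(F,z)\in\cH$ so that $\Ball_{r+1}(F,z)$ has as many nodes as possible. The degree bound ensures that a maximum exists.

If $\Ball_r(F,z)$ were a tree, it would be isomorphic to $U_r(G_0,v_0)$, contrary to the choice of $r$ and $\varepsilon$. Let $C$ be a shortest cycle in this ball. It is induced in $F$. A shortest path from $z$ to $C$ completes a pattern $P$ whose walk $\ell$ stays inside $\Ball_r(F,z)$. The degrees of the nodes of $C$ are visible in $U_{r+1}(F,z)$, so they are at most $\deg G_0$. Hence $d(P)\le d$. Put $R=|V(F)|+|\ell|+r+1$.

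Choose a rational vector $a$ and a rational $\theta>0$ with $\|f(F,z)-a\|\le\theta$ and $\|f(G_0,v_0)-a\|+2\theta\le\varepsilon$. The function
\[
g(x)=\min\bigl(1,\ \relu(\|x-a\|/\theta-1)\bigr)
\]
is computed by an NN. It vanishes at $f(F,z)$, and $g(x)<1$ implies $\|x-f(G_0,v_0)\|<\varepsilon$. All these choices are finite data, which we build into the algorithm.

Given $B$, let the mask $\mu_j$ keep the positions in the copies of colour $j$ and give each its label from $F$. If $F_i$ has colour $j$, put $t_i(v)=g(f(\mu_jG,v))$. Let $\pos(v)=z_i$ and let $H$ be the component of $v$ in $\mu_jG$. Note that $F_i$ is a connected component of the subgraph of $B$ kept by $\mu_j$. In the situation of (T1) we therefore have $(H,v)\cong(F,z)$, and so $t_i(v)=0$.

For (T2), identify $F_i$ with $F$. For every node of $\Ball_{r+1}(H,v)$, the map $\pos$ preserves its label and sends its neighbours in $H$ bijectively onto the neighbours of its position in $F$. Thus $U_{r+1}(H,v)\cong U_{r+1}(F,z)$. Together with $t_i(v)<1$ this gives $(H,v)\in\cH$. Lifting shortest paths shows that $\pos$ maps the nodes of $\Ball_{r+1}(H,v)$ onto those of $\Ball_{r+1}(F,z)$. By the maximality of $F$, this map is a bijection. Let $\sigma$ be its inverse.

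If $x$ lies in $\Ball_r(F,z)$, then $\sigma(x)$ lies in $\Ball_r(H,v)$, because it is the end of a lifted shortest path. The lift of an edge $xx'$ from $\sigma(x)$ therefore ends in $\Ball_{r+1}(H,v)$, and hence at $\sigma(x')$. It follows that the lift of $\ell$ from $v$ is $\sigma(\ell)$, which is closed.
\end{proof}

\subsection{From Cycle Tests to Networks}

\begin{lemma}
\label{lem:network}
Let $f$ have a cycle test with degree bound $d$. From a test $T$ one can compute a number $D$ and the layers of a network in $\MP[f]$ that assign a penalty $\pen(v)\in[0,1]$ to each node, such that the following hold.
\begin{enumerate}
\item For every non-empty action $\Omega$ there is a graph of degree at most $d$, with at least $|\Omega|$ nodes, whose total penalty is the number of rejected points of $\Omega$.
\item For every graph $G$ of degree at most $d$ with total penalty $b$ there is a possibly empty action $\Omega$ with at most $Db$ rejected points and $|V(G)|\le b+D|\Omega|$.
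\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:base} to $T=(S,W,\cA)$ and to the pattern and radius $R$ of the cycle test. Choose $Q$ at least as large as $R$, $|V(B)|$, all lengths $|\gamma_w|$, and all numbers $|u|+|\ell|$ with $(u,i)\in\cU_w$. Put $D=d^{Q+1}$. Since $d\ge2$, this bounds the size of every ball of radius $Q$.

A label consists of a position in $V(B)$. At position $o$ it also contains a set $A\subseteq W$ and a map $\kappa\colon W\to\{0,1,2\}$. The set $A$ lists the words that are claimed to fix the node, and $\kappa$ witnesses that the other words move it. We write $A_v$ and $\kappa_v$ for these parts of the label of $v$. The masks are those of the cycle test and read only the position.

A node $v$ is \emph{faulty} if one of the following holds:
\begin{itemize}
\item some node within distance $Q$ of $v$ is not regular;
\item $\pos(v)=o$ and $A_v\notin\cA$;
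\item $\pos(v)=o$ and $\kappa_v(w)=\kappa_{v\cdot\gamma_w}(w)$ for some $w\in W\setminus A_v$.
\end{itemize}
A node $v$ that is not faulty is \emph{asked about $i$} if $\pos(v)=z_i$ and there are $w\in W$ and $(u,i)\in\cU_w$ with $w\in A_{v\cdot u^{-1}}$. Both notions are determined by $U_{Q+1}(G,v)$. An MPNN therefore computes their indicators from the labels alone. One more NN at each node computes
\[
\pen(v)=\max\Bigl([v\text{ is faulty}],\ \max_i\ \relu\bigl(t_i(v)+[v\text{ is asked about }i]-1\bigr)\Bigr).
\]

\emph{First claim.} Fix a spanning tree of $B$. For a directed edge $e$, let $\rho_e$ be the value of $\rho$ on the closed walk at $o$ formed by $e$ and two tree paths. Let $G$ have node set $V(B)\times\Omega$, with positions given by the first component. For each edge $e$ from $a$ to $a'$, join $(a,x)$ to $(a',x\cdot\rho_e)$. All nodes are regular, and $(o,x)\cdot\gamma=(o,x\cdot\rho(\gamma))$ for every closed walk $\gamma$ at $o$. Let $A_{(o,x)}$ be the set of words in $W$ that fix $x$. For each $w$, let the values $\kappa(w)$ properly colour the non-trivial cycles of the permutation $w$. The faulty nodes are then exactly the nodes $(o,x)$ with $x$ rejected.

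Suppose that $v$ is asked about $i$. Then $v=(o,x)\cdot u$ for some $(u,i)\in\cU_w$ with $x\cdot w=x$. Let $\omega$ be a closed walk at $z_i$ inside $\Ball_R(B,z_i)$. By (B2) we have $(o,x)\cdot u\omega u^{-1}=(o,x)$, so $v\cdot\omega=v$. The component of $v$ in the preimage of $\Ball_R(B,z_i)$ is thus a cover with one sheet, and this component is $\Ball_R(G,v)$. Now (T1) gives $t_i(v)=0$. Hence only the faulty nodes have a non-zero penalty.

\emph{Second claim.} Call a node \emph{bad} if its penalty is $1$. There are at most $b$ bad nodes. Let $\Omega$ be the set of nodes at position $o$. From a node that is not bad we can lift a shortest path to $o$, so the node is within distance $Q$ of $\Omega$. This proves $|V(G)|\le b+D|\Omega|$.

For $s\in S$, consider the map $x\mapsto x\cdot\gamma_s$ on those $x\in\Omega$ for which the lift exists and meets only regular nodes. It is injective, because such a lift can be traced back uniquely. Extend it to a permutation of $\Omega$. These permutations define an action.

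Let $x\in\Omega$ have no bad node within distance $Q$. This excludes at most $Db$ points, and we show that $x$ is accepted. Since $x$ is not faulty, $A_x\in\cA$ and $x\cdot w=x\cdot\gamma_w$ for all $w\in W$. If $w\notin A_x$, then $x$ and $x\cdot w$ have different labels, so $x\cdot w\ne x$.

Now let $w\in A_x$ and $(u,i)\in\cU_w$. The node $v=x\cdot u$ is not bad. It is therefore not faulty, it is asked about $i$, and $t_i(v)<1$. By (T2), the walk $u\ell_iu^{-1}$ lifts to a closed walk at $x$ through regular nodes. The same then holds for every product of these walks and their inverses. By (B1), one such product and $\gamma_w$ reduce to the same walk when backtracks are removed. Hence $x\cdot w=x$. The words of $W$ that fix $x$ are thus exactly those in $A_x$, and $x$ is accepted.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:tree}.}
By Lemma~\ref{lem:cycle} we may apply Lemma~\ref{lem:network}. The resulting networks have at most $c$ masks and use each masked value only at its own node. Let $b(G)$ denote the total penalty of $G$.

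For sum readout, put $N(G)=\relu(1-b(G))$. If $T$ has a non-empty action without rejected points, then $N(G)=1$ for some $G$. Conversely, suppose that $N(G)>0$. Then $b(G)<1$, so $G$ has no bad node. The proof of the second claim then yields a non-empty action in which every point is accepted. Distinguishing (i) from (ii) would thus contradict Fact~\ref{fact:exact}.

For mean readout, take $T$ and $\lambda$ from Fact~\ref{fact:gap}. Put $\eta=1/(1+D^2/\lambda)$ and
\[
N(G)=\min\Bigl(1,\ \relu\Bigl(2-\frac{2}{\eta}\cdot\frac{b(G)}{|V(G)|}\Bigr)\Bigr).
\]
If the machine halts, the first claim gives a graph with mean penalty at most $\eta/2$, on which $N$ outputs $1$. If it does not halt, the second claim gives $\lambda|\Omega|\le D\,b(G)$ for every $G$ of degree at most $d$. Hence $|V(G)|\le b(G)/\eta$, and $N(G)=0$. \qed

\subsection{Cycle Tests Without Masks}
\label{sec:nomasks}

\paragraph{Proof of Theorem~\ref{th:nomasks}.}
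It suffices to give a cycle test that uses no masks. In each case we name a rooted graph $F$, let $C$ be a shortest cycle of $F$, put $d=d(P)$ and take $R$ sufficiently large. We compare the situation of (T1) with the \emph{open} situation, in which all nodes of $\Ball_R(G,v)$ are regular and $v\cdot\ell_i\ne v$. We show that the values of $f$ in the two situations lie on opposite sides of an interval that depends only on $\Ball_R(B,z_i)$. There are finitely many such balls, so rational end points can be stored in a table. A clipped linear function then serves as $t_i$. In the first three cases $f$ is local and integer-valued, and it equals $f(B,z_i)$ in the situation of (T1).

1. Let $F$ be the given rooted graph. Composition with $\pos$ maps homomorphisms into $(G,v)$ to homomorphisms into $(B,z_i)$. This map is injective, because $F$ is connected and lifts are unique. In the open situation the inclusion of $F_i$ is not in its image. Hence $f(G,v)\le f(B,z_i)-1$.

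2. Let $F$ be the $k$-cycle. A $k$-cycle through $v$ projects to a closed non-backtracking walk of length $k$. Since $B$ has girth $k$, this walk is a $k$-cycle. The projection is again injective, and it misses $F_i$ in the open situation.

3. Let $F$ be the $4$-cycle. The map $\pos$ sends the nodes of $\Ball_k(G,v)$ onto those of $\Ball_k(B,z_i)$. In the open situation the two halves of $F_i$ lift to paths with different ends at the same position. Hence $f(G,v)\ge f(B,z_i)+1$.

4. Let $F$ be the $k$-cycle and put $\theta=a_kd^{-k}$. Choose $R\ge k$ with $\sum_{j>R}a_j\le\theta/2$, and let $\beta=\sum_{j\le R}a_jp_j(B,z_i)$. Closed walks of length at most $R$ at $v$ project injectively to closed walks at $z_i$ of the same probability. In the situation of (T1) this projection is a bijection, so $f(G,v)\ge\beta$. In the open situation it misses $\ell_i$, so $f(G,v)\le\beta-\theta+\theta/2$. \qed

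\section{Formally Verifying WL-Bounded GNN Is Possible}
\label{sec:possible}

Fix an alphabet and numbers $d$ and $r$. There are finitely many rooted trees $\tau$ of degree at most $d$ and depth at most $r$. Let $n_\tau(G)$ be the number of nodes $v$ with $U_r(G,v)\cong\tau$.

\begin{fact}[\cite{kt}; {\cite[Theorem~5]{blpt}}]
\label{fact:types}
Given the alphabet, $d$, $r$ and a Boolean combination of rational linear inequalities in the $n_\tau$, it is decidable whether some graph of degree at most $d$ satisfies it.
\end{fact}

Theorem~5 of \cite{blpt} states that finite satisfiability is decidable for guarded two-variable logic with linear constraints on neighbour counts and, separately, on global counts. This logic expresses symmetry of the edges, the degree bound and each condition $U_r(G,v)\cong\tau$.

\paragraph{Proof of Theorem~\ref{th:dichotomy}.}
By Lemma~\ref{lem:wl}, a continuous encoder that is not WL-bounded lacks the tree-model property. Theorem~\ref{th:tree} therefore shows that each of (c) and (d) implies (a). Since MPNN are WL-bounded, (b) also implies (a).

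Let $f$ be effective local with radius $r$, and WL-bounded. Lemma~\ref{lem:wl} gives $f(G,v)=f(U_r(G,v))$, and (b) follows. Now let $N\in\MP[f]$ have $L$ layers. The tree $U_r(\mu G,v)$ can be read off from $U_r(G,v)$. Hence the final vector of $v$ is a computable rational vector $x_\tau$ that depends only on $\tau=U_{r+L}(G,v)$. The readout NN is piecewise linear and receives $\sum_\tau n_\tau x_\tau$, possibly divided by $\sum_\tau n_\tau$. After clearing this denominator, $N(G)\models\psi$ is a Boolean combination of linear inequalities in the $n_\tau$. Fact~\ref{fact:types} gives (c). With mean readout the outputs are bounded, and a search over rational thresholds gives (d).

Finally, let $f$ be effective continuous and WL-bounded, and let $N$ have mean readout. From $N$ and $d$ we can compute a number $K$ such that changing all initial vectors by at most $\varepsilon$ changes the output by at most $K\varepsilon$, on all graphs of degree at most $d$. By Lemma~\ref{lem:wl} we can compute a rational-valued function of some $U_r(G,v)$ that is within $\varepsilon$ of $f$ on these graphs. We replace $f$ by this function and apply the previous case. Since $\varepsilon$ is arbitrary, (d) follows. \qed

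\section{Summary and Scope of the Results}
\label{sec:summary}

We have shown that, among local models closed under masks, formal verification of graph classifiers is possible exactly up to the WL test. Allowing a tolerance does not move this boundary. For an effective local encoder beyond it, there is also no computable bound on the size of a smallest counterexample, since exhaustive testing would otherwise decide the problem.

\paragraph{The role of the GNN model.}
The results apply to both kinds of model named in \cite{sl}. The expected node embedding of a DropGNN is a local encoder, and for suitable weights it is not WL-bounded \cite{papp}. It therefore falls under Theorem~\ref{th:tree}. Spectral encoders lie on both sides. Let $\Pi$ be the transition matrix of the random walk, and consider the heat kernel $e^{\Pi-I}$. Applying it to the node labels is an effective continuous encoder. It is a uniform limit of polynomials in $\Pi$ applied to the labels, and hence WL-bounded. It thus admits verification up to tolerance. Reading off the diagonal of the same kernel does not, by Theorem~\ref{th:nomasks}. Rules that exchange information between different connected components are not encoders in our sense.

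\paragraph{The role of masks.}
Let $f(G,v)$ be $1$ if the component of $v$ is a triangle, and $0$ otherwise. This encoder is local and not WL-bounded, so $\MP[f]$ is not verifiable. Its networks without masks, however, are formally verifiable. To see this, add the claimed value of $f$ to the labels, together with the following certificates.

A node claiming $1$ names a labelled triangle and a corner of it that carries the node's own label. It must have exactly two neighbours, which name the same triangle and the other two corners. Such a component covers the triangle, so it can be replaced by disjoint triangles without changing any $n_\tau$. The nodes of degree two claiming $0$ carry a homomorphism from the subgraph they induce to the $5$-cycle. This subgraph consists of paths and cycles, so the homomorphism exists exactly if none of its components is a triangle. Both conditions forbid certain trees $\tau$, and Fact~\ref{fact:types} applies.

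Some closure assumption is therefore necessary. We do not have a classification of all encoders without masks, and we leave this open.

\paragraph{The role of the specifications.}
The impossibility results need only finitely many labels, a fixed degree bound and a single output threshold. They carry over to all richer specifications. Adding a second output with constant value $1/2$ turns them into statements about the ARP that all valid graphs receive the same class. The result on exact verifiability does not extend to arbitrary real labels, by \cite{sl}. A complete verification method for a closed local model beyond the WL test must thus restrict the inputs by more than their degree and labels, for example by their size or their global structure.

\appendix

\section{Proof Details: Constructing the Base Graph}
\label{app:base}

We prove Lemma~\ref{lem:base}. We build a triangulated complex of bounded degree that has one disc for each word of $W$, and we replace each triangle by a copy of $F$. Only basic facts about fundamental groups are used \cite{hatcher}.

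\paragraph{A complex of bounded degree.}
Let $B_0$ be a ladder with $|S|+1$ rungs and an additional leaf $o$ attached to a corner. It has degree at most $3$. Fix closed walks $\gamma_s$ that identify $\pi_1(B_0,o)$ with $\FS$. Each $w\in W$ is represented by a non-backtracking closed walk $o=x_0,x_1,\dots,x_m=o$. As $o$ is a leaf, $x_j\ne o$ for $0<j<m$.

Consider the square complex $B_0\times[0,L]$ for a large integer $L$, and identify $B_0$ with $B_0\times\{0\}$. Starting at some height $h$, follow the path
\[
(x_0,h),\ (x_1,h),\ (x_1,h+1),\ (x_2,h+1),\ \dots,\ (x_{m-1},h+m-1),\ (x_m,h+m-1),
\]
and return along $\{o\}\times[0,L]$. This is a simple cycle whose projection to $B_0$ represents $w$. We use disjoint ranges of heights for different words, so these cycles are disjoint.

Attach a disc along each of them, triangulated in a zigzag so that each node receives at most two new edges. The result is a regular cell complex in which each cell is incident with a bounded number of cells. Its barycentric subdivision $X$ is a simplicial complex whose degree is bounded by an absolute constant. Every edge of $X$ lies in a triangle. We regard the triangles as equilateral with side length $1$.

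\paragraph{Punctures.}
Choose a triangle $\Delta_w$ in the disc of $w$ and a point $b_w$ in its interior. We choose $b_w$ outside the countably many line segments used by the subdivisions below. Let $Y$ be $X$ without the points $b_w$, and let $X_0$ be $X$ without the interiors of the $\Delta_w$.

The space $Y$ deformation retracts onto $X_0$, and also onto $B_0\times[0,L]$. Hence
\[
\pi_1(X_0,o)=\pi_1(Y,o)=\FS .
\]
In the punctured disc of $w$, the suitably oriented loop $\partial\Delta_w$ is freely homotopic to the boundary of the disc. So there is a walk $u_w$ from $o$ to a corner of $\Delta_w$ such that
\begin{equation}
\label{eq:hole}
\gamma_w\ \text{ is homotopic in $X_0$ to }\ u_w\,\partial\Delta_w\,u_w^{-1}.
\end{equation}
Let $O_w\subseteq Y$ be the union of $\Delta_w\setminus\{b_w\}$ and a thin open neighbourhood of $\partial\Delta_w$, chosen so that $O_w$ deformation retracts onto $\partial\Delta_w$.

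\paragraph{The graph $B$.}
Cut each triangle of $X$ into $M^2$ equilateral triangles, where $M$ is chosen below, and subdivide barycentrically once more. We call the resulting triangles \emph{small}. They have diameter at most $1/M$, and the degree is still bounded by an absolute constant. The nodes have types $0$, $1$ and $2$, according to the dimension of the cell whose barycentre they are. Each small triangle has one node of each type.

Let $k=|C|$ and write $k=k_1+k_2+k_3$ with $1\le k_1\le k_2\le k_3\le k_1+1$. Replace the edges of types $01$, $12$ and $02$ by paths of lengths $k_1$, $k_2$ and $k_3$. Call the resulting graph the \emph{skeleton}. The boundary of the $i$-th small triangle is an induced $k$-cycle $C_i$ of the skeleton. Glue a copy $F_i$ of $F$ to the skeleton by identifying $C$ with $C_i$, using new nodes for the rest of $F$. This defines $B$.

As $C$ is induced in $F$, no edge is added between skeleton nodes. So each $F_i$ is induced in $B$. Each edge of $B$ lies in a copy, and only the nodes of the cycles $C_i$ lie in several copies. Let $c$ be an absolute constant such that each copy meets or is adjacent to fewer than $c$ other copies. Then $\deg B\le d(P)$, and a greedy colouring of the copies needs at most $c$ colours.

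If $F=C$, then $B$ is the skeleton, and we check that its girth is $k$. Consider a cycle before the edges are replaced by paths. A triangle receives length $k$. A cycle with at least five edges receives length at least $5k_1\ge k$. A $4$-cycle with three types of nodes receives length at least $2(k_1+k_2)\ge k$. A $4$-cycle with two types of nodes uses the types $0$ and $2$, because in a simplicial complex two edges share at most one node and two triangles share at most one edge. It receives length $4k_3\ge k$. Thus $B$ is a base graph over $P$.

\paragraph{The homomorphism $\rho$.}
Define a continuous map $q\colon B\to Y$ as follows. On the skeleton it is the inclusion. It sends the other nodes of $F_i$ to a node of $C_i$, and the other edges of $F_i$ to paths in $C_i$. Let $\rho$ be the induced homomorphism to $\pi_1(Y,o)=\FS$. Viewing the $\gamma_s$ as walks in the skeleton, we have $\rho(\gamma_s)=s$.

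Every edge of $B$ is mapped into one small triangle. Hence $q(\Ball_R(B,z_i))$ lies within distance $(R+1)/M$ of $C_i$. Choose $M$ so large that the following hold:
\begin{enumerate}
\item[(M1)] if the $i$-th small triangle lies in $X_0$, then $q(\Ball_R(B,z_i))$ lies in a contractible subset of $Y$;
\item[(M2)] if it lies in $\Delta_w$, then $q(\Ball_R(B,z_i))\subseteq O_w$.
\end{enumerate}
For (M1), cover the compact set $X_0$ by contractible open subsets of $Y$ and take a Lebesgue number. For (M2), note that $O_w\cup\{b_w\}$ is a neighbourhood of the compact set $\Delta_w$.

\paragraph{The sets $\cU_w$.}
A closed walk that is null-homotopic in a two-dimensional complex equals, up to backtracks, a product of conjugates of boundaries of faces. We apply this to the homotopy (\ref{eq:hole}) in $X_0$ and to the loop $\partial\Delta_w$ in the disc $\Delta_w$. Together they express $\gamma_w$ in $\pi_1(B,o)$ as a product of factors $u'C_i^{\pm1}u'^{-1}$ of two kinds. In a factor of the first kind, the $i$-th small triangle lies in $X_0$. In a factor of the second kind it lies in $\Delta_w$, and $u'$ is $u_w$ followed by a walk inside $\Delta_w$.

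Write $\ell_i=p_iC_ip_i^{-1}$. By extending $u'$ along $C_i$, we may assume that it ends where $p_i$ ends. Put $u=u'p_i^{-1}$, so that $u\ell_iu^{-1}=u'C_iu'^{-1}$ in $\pi_1(B,o)$. Let $\cU_w$ consist of these pairs $(u,i)$. Then (B1) holds.

For (B2), let $\omega$ be a closed walk at $z_i$ inside $\Ball_R(B,z_i)$. For a factor of the first kind, (M1) gives $\rho(u\omega u^{-1})=1$. For a factor of the second kind, write $u=u_wu''$. By (M2), $q(u''\omega u''^{-1})$ is a loop in $O_w$, and so it is homotopic to a power of $\partial\Delta_w$. By (\ref{eq:hole}), $\rho(u\omega u^{-1})$ is a power of $w$.

\paragraph{Computability.}
We have shown that the required objects exist. They are finite, since $\rho$ is given by its values on a basis of $\pi_1(B,o)$. Property (B1) is witnessed by an explicit product. Property (B2) needs to be checked only for finitely many generators $\omega$, and membership in a cyclic subgroup of a free group is decidable. The conditions on a base graph are decidable as well. An exhaustive search therefore finds suitable objects. \qed

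\end{document}
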